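\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,amsfonts,fullpage}

\newcommand{\F}{{\mathbb F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Sq}{\mathsf{Sq}}
\newcommand{\agr}{\mathrm{agr}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newtheorem{ques}[remark]{Question}

\title{List recovery of Reed--Solomon codes in small characteristic\\ is NP-hard just beyond the Johnson bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In list recovery of Reed--Solomon codes, each of $n$ field elements comes with at most $\ell$ allowed values, and one seeks a polynomial of degree less than $\lfloor Rn\rfloor$ that takes an allowed value everywhere. The Guruswami--Sudan algorithm solves this problem up to the Johnson bound $R\le 1/\ell$. We show that this is the exact computational threshold for every prime power $\ell\ge3$. For each fixed $R\in(1/\ell,1)$, deciding whether a solution exists is NP-complete, over extensions of $\F_\ell$ of size at most $n^2$.

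Approximation becomes hard at almost the same rate. Suppose that $\ell\ge3$, that $2\ell-1$ is a prime power, and that $1/(\ell-\frac12)<R<\frac12$. Over extensions of $\F_{2\ell-1}$, at rate at most $R$, it is NP-hard to distinguish instances that have a solution from those in which every codeword meets less than a $\frac12+R$ fraction of the lists.

Both reductions are deterministic and preserve the number of solutions, and neither uses the PCP theorem. They rest on an embedding of arbitrary linear systems into BCH codes. The results do not cover ordinary list decoding ($\ell=1$) or fields of large characteristic.
\end{abstract}

\section{Introduction}
The algorithm of Guruswami and Sudan~\cite{GS99} is best known as a list decoder for Reed--Solomon (RS) codes, but the problem it solves is more general. It takes any $M$ points in $\F_q\times\F_q$ and finds every polynomial of degree less than $k$ whose graph contains more than $\sqrt{(k-1)M}$ of them. When the points consist of at most $\ell$ candidate values above each of $n$ evaluation points, the problem is called \emph{list recovery}. For a code of rate $R=k/n$, the algorithm then finds all codewords that meet a $\sqrt{\ell R}$ fraction of the lists. This is the \emph{Johnson bound}. Once $R$ exceeds $1/\ell$, it gives no guarantee even for codewords that meet every list.

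Two different things can obstruct an algorithm beyond this bound. There may be too many solutions to write down, or it may be hard to find even one. Much more is known about the first obstruction than about the second.

\paragraph{The number of solutions.}
Rudra and Wootters~\cite{RW14} were the first to show that some RS codes have short lists beyond the Johnson bound, by puncturing the full-length code at random. Randomly punctured RS codes are now known to achieve list decoding capacity~\cite{BGM23,GZ23,AGL24}, and to beat the Johnson bound for list recovery~\cite{LP20}.

Full-length codes in small characteristic behave differently. Guruswami and Rudra~\cite{GR06} showed that their list recovery can have superpolynomially many solutions at rate about $1/(\ell-1)$. For list decoding, superpolynomial lists were found at vanishing rate by Ben-Sasson, Kopparty and Radhakrishnan~\cite{BKR10}. They were recently found at constant rate by Zhu~\cite{Zhu26} and, just past the Johnson radius, by Alrabiah, Goyal and Guruswami~\cite{AGG26}.

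\paragraph{The cost of finding a solution.}
In comparing their theorem with the known impossibility results, Rudra and Wootters point out that a short list may still be hard to compute. Conversely, a long list does not make it hard to find one of its members. In the example of~\cite{GR06}, the solutions form a vector space with an explicit basis.

Known hardness results concern agreement very close to the dimension $k$, where interpolation makes the problem trivial. Goldreich, Rubinfeld and Sudan~\cite{GRS00} proved NP-hardness at agreement $k+O(1)$ when evaluation points may carry several values, and Guruswami and Vardy~\cite{GV05} did so for list decoding. Gandikota, Ghazi and Grigorescu~\cite{GGG18} reached $k+\Theta(\log n/\log\log n)$; see Wan and Zhang~\cite{WZ26} for more recent work in this line. Cheng and Wan~\cite{CW07} gave reductions from the discrete logarithm problem, also near capacity. To our knowledge, NP-hardness was not known for any agreement $k+\Omega(n)$, for list decoding or for list recovery with constant $\ell$. Meanwhile, in large characteristic, RS codes have turned out to be efficiently list decodable up to capacity~\cite{BCPZZ26,Jer26}.

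\begin{ques}\label{q:exact}
Can a polynomial-time algorithm, working over all finite fields, find a single solution of a list recovery instance beyond the Johnson bound?
\end{ques}

A negative answer would leave room for an algorithm that meets almost all of the lists. This suggests a second question.

\begin{ques}\label{q:approx}
Suppose that the rate is slightly above $1/\ell$ and that some codeword meets every list. Can one efficiently find a codeword that meets $99\%$ of them?
\end{ques}

\paragraph{Our Results.}
Unless $\mathrm{P}=\mathrm{NP}$, the answer to both questions is no, for infinitely many $\ell$. For every prime power $\ell\ge3$ and every fixed rate $R\in(0,1)$, the problem of deciding whether some codeword meets every list is
\[
\text{in P if } R\le 1/\ell,\qquad\text{and NP-complete if } R>1/\ell .
\]
The first half is~\cite{GS99}, and the second is our Theorem~\ref{thm:exact}. The hard instances are over extensions of $\F_\ell$. At rates arbitrarily close to $1/\ell$, they can be taken to use the full-length code.

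Theorem~\ref{thm:gap} addresses Question~\ref{q:approx}. Let $\ell\ge3$ be such that $2\ell-1$ is a prime power, and let
\[
\frac1{\ell-1/2}<R<\frac12 .
\]
Over extensions of $\F_{2\ell-1}$, given an instance of rate at most $R$ that has a solution, it is NP-hard to find a codeword meeting a $\frac12+R$ fraction of the lists. Thus for large $\ell$ of this form, raising the rate by a factor of $1+O(1/\ell)$ takes us from listing all solutions in polynomial time to being unable to meet $51\%$ of the lists.

Neither result is caused by a large number of solutions. Unless $\mathrm{NP}=\mathrm{RP}$, both problems stay hard under the promise that there is at most one. For the parameters of the second result, exact list recovery is also hard on every puncturing that keeps a $\frac12+R$ fraction of the field, and so on random puncturings of that density.

\paragraph{Relationship to positive results.}
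The algorithms of~\cite{BCPZZ26,Jer26} need large characteristic, while our characteristic divides $\ell$ or $2\ell-1$. The results of~\cite{RW14,LP20,BGM23,GZ23,AGL24} bound the number of solutions without finding them, and they keep only a small fraction of the field. We also stress that our reductions need $\ell\ge3$. They say nothing about decoding from a single received word.

\subsection{Approach and Organization}
Our main technical result, Theorem~\ref{thm:main}, embeds an arbitrary linear system into the space of low-degree polynomials that take all their values in a fixed subfield. Each unknown is represented by a block of evaluation points, and the lists on that block can confine the unknown to any set we like.

Section~\ref{sec:prelim} fixes terminology and Section~\ref{sec:tech} outlines the argument. Section~\ref{sec:main} states Theorem~\ref{thm:main} and its consequences. We prove Theorem~\ref{thm:main} in Section~\ref{sec:lines}, and the hardness of approximation in Section~\ref{sec:squares}. Section~\ref{sec:concl} lists some open problems.

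\section{Preliminaries}\label{sec:prelim}
An instance of \textbf{$\ell$-list recovery} consists of a field $\F_q$, a set $P\subseteq\F_q$ of $n$ evaluation points, a dimension $k\le n$, and a set $S_\alpha\subseteq\F_q$ with $1\le|S_\alpha|\le\ell$ for each $\alpha\in P$. Its \textbf{rate} is $k/n$. The \textbf{agreement} of $f\in\F_q[X]$ is
\[
\agr(f)=|\{\alpha\in P: f(\alpha)\in S_\alpha\}|,
\]
and a \textbf{solution} is a polynomial of degree less than $k$ with agreement $n$. Running times are measured in terms of $n$ and $q$. A reduction from 3SAT is \textbf{parsimonious} if the number of solutions equals the number of satisfying assignments.

\begin{theorem}[\cite{GS99}]\label{thm:gs}
For fixed $\ell$, all polynomials of degree less than $k$ with agreement greater than $\sqrt{\ell(k-1)n}$ can be found in polynomial time. In particular, all solutions can be found when $k\le n/\ell$.
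\end{theorem}

\subsection{Notation}
Throughout, $r\ge3$ is a fixed prime power and $q=r^m$. A polynomial over a finite extension of $\F_r$ is \textbf{$\F_r$-valued} if it maps that extension into $\F_r$. We write $\cB(q,D)$ for the $\F_r$-vector space of $\F_r$-valued polynomials in $\F_q[X]$ of degree at most $D$. This is an extended BCH code, and a basis for it can be computed by linear algebra in time polynomial in $q$. The coefficient of $X^e$ in $G$ is $G_e$, and $G'$ is the formal derivative.

We regard an exponent $0\le e\le q-2$ as a string of $m$ digits in base $r$. The map $\sigma(e)=re\bmod(q-1)$ rotates this string by one place, and $(\alpha^e)^r=\alpha^{\sigma(e)}$ for all $\alpha\in\F_q$. Since a polynomial of degree less than $q$ is determined by its values, we have the following standard fact.

\begin{fact}\label{fact:rot}
\begin{enumerate}
\item[(a)] A polynomial $G$ of degree less than $q-1$ is $\F_r$-valued if and only if $G_{\sigma(e)}=G_e^r$ for all $e$. If so, and if $\deg G<jq/r$ for an integer $j$, then every digit of every exponent occurring in $G$ is less than $j$.
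\item[(b)] The function $\alpha\mapsto\Tr_{\F_q/\F_r}(a\alpha^e)$ is given by the polynomial $\sum_{i=0}^{m-1}a^{r^i}X^{\sigma^i(e)}$.
\end{enumerate}
\end{fact}

\section{Technical overview}\label{sec:tech}
We begin with the example of Guruswami and Rudra~\cite{GR06}. If $P=\F_q$ and every list is the subfield $\F_r$, then the solutions are the elements of $\cB(q,k-1)$. Once the rate exceeds $1/r$ by a constant, this space has dimension $q^{\Omega(1)}$, which is enough to store a witness for an NP statement. We would like to shorten a few of the lists so that only valid witnesses survive. The difficulty is that the code is given to us, so we do not get to choose the linear relations among its symbols.

We therefore store each unknown on a whole line. Let $\F_q$ be a quadratic extension of a field $K$. Viewing $\F_q$ as a plane over $K$, as in~\cite{KLP68}, an element $G$ of the BCH code is a bivariate polynomial of low degree. Fix an exponent $e$, restrict $G$ to several lines through the origin, and consider the coefficient of $Y^e$ on each line. These coefficients depend only on the homogeneous part of $G$ of degree $e$. If $e$ has $w$ digits equal to one and the rest zero, then this part has at most $2^w$ monomials. So on $2^w+1$ well-chosen lines we get exactly one linear relation, and it involves every line.

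Now suppose that the restriction of $G$ to the $i$th line is $x_ih_i$, where $x_i\in\F_r$ and $h_i$ is a polynomial of our choosing. The relation becomes a linear equation in the $x_i$, whose coefficients we control through the $h_i$. Different exponents give different equations, and so we can write down any linear system.

The lists act on one point at a time, so a dishonest $G$ could use different multipliers $x_i$ at different points of one line. A degree count excludes this when $r$ is large and there are few allowed multipliers. To cover every $r\ge3$, we use a Wronskian argument in the style of the Mason--Stothers theorem~\cite{Mas84}.

So far the constraints occupy a small part of the field, and an approximation algorithm could ignore them. To spread them out, we restrict to $x_i=\pm1$ and take $F=G^2$ as the unknown. The values of $F$ on the lines are then known, so we can build them into the code by shortening. What remains is the requirement that $F(\alpha)$ be a square in $\F_r$ at every other point. Squaring doubles the degree and nearly halves the lists, so we stay close to the Johnson bound. The use of sign choices in modular square roots to encode an NP-complete problem goes back to Manders and Adleman~\cite{MA78}.

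Finally, we show that if $F$ takes square values at somewhat more than half of the points, then it is the square of a BCH codeword. The proof combines an error locator polynomial with a differential equation, in the tradition of Stepanov's method and of work on polynomials with minimal value sets~\cite{CLMS61}. Kopparty~\cite{Kop26} uses a related combination to recover polynomials from noisy character values.

\section{Main theorem}\label{sec:main}
We will reduce from linear systems in which each unknown is confined to a given set. The following routine proposition is proved in Appendix~\ref{app:sat}.

\begin{proposition}\label{prop:sat}
Fix a prime power $r\ge3$. From a 3CNF formula $\varphi$ one can compute in polynomial time a matrix $A\in\F_r^{s\times t}$ with no zero column, and nonempty sets $\Omega_1,\dots,\Omega_t\subsetneq\F_r$, such that the number of $x\in\prod_i\Omega_i$ with $Ax=0$ equals the number of satisfying assignments of $\varphi$.

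If $r$ is odd, one can instead have $\Omega_i=\{1,-1\}$ for all $i$, with one pair of vectors $\pm x$ for each satisfying assignment.
\end{proposition}

Our main theorem realizes such a system inside a BCH code whose degree bound is barely above $q/r$.

\begin{theorem}\label{thm:main}
Fix a prime power $r\ge3$ and $\eps>0$. There is a deterministic polynomial-time algorithm which, given $A\in\F_r^{s\times t}$ with no zero column, outputs
\begin{itemize}
\item an extension $\F_q$ of $\F_r$ with $1/\eps\le q\le\mathrm{poly}(s,t)$, and an integer $D$ with $q/r\le D\le(1/r+\eps)q$;
\item disjoint sets $T_0,T_1,\dots,T_t\subseteq\F_q$, whose union $T$ has size at most $\eps q$;
\item a function $h:T\to\F_r$ that is zero on $T_0$ and is not identically zero on any other $T_i$.
\end{itemize}
Say that $G\in\cB(q,D)$ \emph{encodes} $x\in\F_r^t$ if $G=0$ on $T_0$ and $G=x_ih$ on $T_i$ for $1\le i\le t$. Then the following hold.
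\begin{enumerate}
\item If $Ax=0$, then exactly one $G\in\cB(q,D)$ encodes $x$. If $Ax\ne0$, then none does.
\item Let $\Omega_1,\dots,\Omega_t$ be proper subsets of $\F_r$. Suppose that $G\in\cB(q,D)$ is zero on $T_0$, and that $G(\alpha)\in\Omega_i\cdot h(\alpha)$ for all $i\ge1$ and all $\alpha\in T_i$. Then $G$ encodes some $x\in\prod_i\Omega_i$.
\end{enumerate}
\end{theorem}

\subsection{Consequences of Theorem~\ref{thm:main}: hardness just beyond the Johnson bound}
We first answer Question~\ref{q:exact}.

\begin{theorem}[Exact threshold]\label{thm:exact}
Let $\ell\ge3$ be a prime power, and fix a rational $R\in(1/\ell,1)$. There is a deterministic polynomial-time parsimonious reduction from 3SAT to $\ell$-list recovery over extensions of $\F_\ell$. The instances can be made to satisfy either one of the following:
\begin{enumerate}
\item[(a)] the evaluation set is the whole field, and $k\le Rn$;
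\item[(b)] the field has size at most $n^2$, and $k=\lfloor Rn\rfloor$.
\end{enumerate}
In both cases, deciding whether a solution exists is NP-complete.
\end{theorem}

(Here and elsewhere, a fixed rate is taken to be rational so that $\lfloor Rn\rfloor$ can be computed.)

\begin{proof}
Membership in NP is clear. Let $r=\ell$ and $\eps=\frac12\min\{R-1/\ell,\,1-R\}$. Apply Proposition~\ref{prop:sat} and then Theorem~\ref{thm:main}. Take $P=\F_q$, $k=D+1$, and
\[
S_\alpha=\begin{cases}\{0\}&\alpha\in T_0,\\ \Omega_i\cdot h(\alpha)&\alpha\in T_i,\ i\ge1,\\ \F_r&\alpha\notin T.\end{cases}
\]
Then $k\le(1/\ell+2\eps)q\le Rq$. Every list lies in $\F_r$, so every solution lies in $\cB(q,D)$. By Item~2, the solutions are exactly the encodings of vectors in $\prod_i\Omega_i$. A polynomial encodes at most one vector, because $h$ is not identically zero on any of $T_1,\dots,T_t$. By Item~1, the solutions are therefore in bijection with the $x\in\prod_i\Omega_i$ satisfying $Ax=0$. This proves (a).

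For (b), consider $\lfloor R(q+p)\rfloor-p$ for $p=0,1,2,\dots$. It is at least $D+1$ when $p=0$, it falls by at most one at each step, and it is at most $Rq-(1-R)p$. So it equals $D+1$ for some $p\le q/(1-R)\le q^2-q$. Choose $p$ new points in $\F_{q^2}\setminus\F_q$, and let $\Pi$ be the monic polynomial with these roots. Give each new point the list $\{0\}$, replace each old list by $\Pi(\alpha)S_\alpha$, and set $k=D+1+p$. The solutions over $\F_{q^2}$ are the polynomials $\Pi G$ with $\deg G\le D$ and $G(\alpha)\in S_\alpha$ for all $\alpha\in\F_q$. By interpolation, such a $G$ has coefficients in $\F_q$. So the number of solutions is unchanged.
\end{proof}

\begin{remark}[Other list sizes]
For any $\ell\ge3$, the theorem gives hardness at rates above $1/\ell^*$, where $\ell^*$ is the largest prime power not exceeding $\ell$. This rate is $(1+o(1))/\ell$ as $\ell\to\infty$. The theorem does not extend to $\ell=2$ unless $\mathrm{P}=\mathrm{NP}$: in characteristic two, a list of size at most two is an affine subspace over $\F_2$, and Gaussian elimination finds a solution at any rate.
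\end{remark}

The next theorem answers Question~\ref{q:approx}. It needs one more ingredient, and we prove it in Section~\ref{sec:squares}.

\begin{theorem}[Constant gap]\label{thm:gap}
Let $\ell\ge3$ be such that $r=2\ell-1$ is a prime power, and fix $R$ with $2/r<R<1/2$. There is a deterministic polynomial-time parsimonious reduction from 3SAT to $\ell$-list recovery over extensions of $\F_r$, with $k\le Rn$ and $q\le2n$, such that every polynomial of degree less than $k$ with agreement at least $(\frac12+R)n$ is a solution.

In particular, it is NP-hard to distinguish such instances that have a solution from those in which every polynomial of degree less than $k$ has agreement less than $(\frac12+R)n$.
\end{theorem}

\subsection{Short lists and dense puncturings do not help}
Valiant and Vazirani~\cite{VV86} showed that $\mathrm{NP}=\mathrm{RP}$ if satisfiability can be decided in randomized polynomial time for formulas with at most one satisfying assignment. Since our reductions are parsimonious, we obtain the following.

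\begin{cor}\label{cor:unique}
For the parameters of Theorem~\ref{thm:exact} or Theorem~\ref{thm:gap}, counting solutions is $\#\mathrm{P}$-complete. Unless $\mathrm{NP}=\mathrm{RP}$, the decision problems in those theorems have no randomized polynomial-time algorithm, even under the promise that there is at most one solution.
\end{cor}

The proof of Theorem~\ref{thm:gap} also tolerates the loss of almost half of the evaluation points. We prove the next corollary in Section~\ref{sec:squares}.

\begin{cor}\label{cor:punct}
Let $\ell$, $r$ and $R$ be as in Theorem~\ref{thm:gap}. From a 3CNF formula $\varphi$ one can compute an extension $\F_q$ of $\F_r$ of polynomial size with the following property. Given \emph{any} $P\subseteq\F_q$ with $|P|\ge(\frac12+R)q$, one can compute in polynomial time an instance of $\ell$-list recovery with evaluation set $P$ and $k\le Rq$, whose number of solutions is the number of satisfying assignments of $\varphi$.
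\end{cor}

\subsection{Small roots of modular equations}
Let $\Psi\in\F_q[X][Y]$ be monic of degree $\ell$ in $Y$, and let $M\in\F_q[X]$. The polynomial version of Coppersmith's theorem~\cite{CH15} efficiently finds all $f$ with $\deg f<(\deg M)/\ell$ and $\Psi(X,f)\equiv0\pmod M$. The fraction $1/\ell$ cannot be improved in general.

\begin{cor}
For every prime power $\ell\ge3$ and every $R\in(1/\ell,1)$, it is NP-hard to decide, given $\Psi$ and $M$ over an extension of $\F_\ell$ and an integer $k\le R\deg M$, whether $\Psi$ has a root modulo $M$ of degree less than $k$.
\end{cor}
\begin{proof}
Start from Theorem~\ref{thm:exact}(a) and take $M=X^q-X$. Interpolate the coefficients of $\Psi$ so that $\Psi(\alpha,Y)$ has root set $S_\alpha$ for every $\alpha\in\F_q$, repeating a root where necessary.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}: writing equations on lines}\label{sec:lines}
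Item~2 of the theorem will follow from a lemma about a single line, which we prove in Section~\ref{ssec:rigid}.

\begin{lemma}\label{lem:rigid}
For every prime power $r\ge3$ there is an $\eta_0>0$ such that the following holds for $0<\eta\le\eta_0$. Let $K$ be an extension of $\F_r$ of size $\kappa=rN$. Let $h\in K[Y]$ be nonconstant and $\F_r$-valued, with $\deg h\le(1+\eta)N$. Suppose that $f\in K[Y]$ satisfies $\deg f\le2(1+\eta)N$ and
\[
f(y)\in\F_r^*\cdot h(y)\qquad\text{for all }y\in K.
\]
Then $f=xh$ or $f=xh^2$ for some $x\in\F_r^*$.
\end{lemma}

We now fix the parameters. Choose a constant $u\ge2$ such that $b=r^u$ and $\eta=1/(b-1)$ satisfy $\eta\le\min\{\eps,\eta_0\}$. Note that $b\ge9$. Let $w$ be the least integer with $w\ge w_0$ and $2^w\ge\max\{s,t\}$, where $w_0\ge2$ is a sufficiently large constant. Set
\[
\kappa=b^{5w},\qquad q=\kappa^2,\qquad K=\F_\kappa,\qquad D=r^{u-1}\,\frac{q-1}{b-1}=\frac{(1+\eta)(q-1)}r .
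\]
Then $q$ and $D$ obey the bounds in the theorem. Write $\cB=\cB(q,D)$.

Call an exponent \emph{sparse} if it is a sum of distinct powers of $b$. In any rotation of a sparse exponent, the nonzero digits are ones and lie in a single residue class of positions modulo $u$. So every such rotation is at most $D$. Similarly, for exponents of polynomials over $K$, every rotation of a sparse exponent is at most $(1+\eta)\kappa/r$.

For a finite set $I$ of nonnegative integers, let $e(I)=\sum_{i\in I}b^i$. We index the rows of $A$ by a family $\cJ$ of distinct sets $J\subseteq\{0,1,\dots,2w\}$ with $0\in J$ and $|J|=w$. There are enough such sets, since $\binom{2w}{w-1}\ge2^w\ge s$.

\subsection{Restricting to a line}
For $G\in\cB$ and $c\in\F_q^*$, define
\[
G_{[c]}(Y)=\sum_{0\le a,a'<\kappa}G_{a+\kappa a'}\,c^{a+\kappa a'}\,Y^{a+a'} .
\]
Since $y^\kappa=y$ on $K$, we have $G_{[c]}(y)=G(cy)$ for all $y\in K$.

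\begin{lemma}\label{lem:restrict}
Let $G\in\cB$ and $c\in\F_q^*$.
\begin{enumerate}
\item[(a)] We have $\deg G_{[c]}\le2(1+\eta)\kappa/r<\kappa$, and $G_{[c]}\in K[Y]$.
\item[(b)] For $J\in\cJ$, the coefficient of $Y^{e(J)}$ in $G_{[c]}$ is
$\sum_{I\subseteq J}G_{e(J\setminus I)+\kappa e(I)}\,c^{\,e(J\setminus I)+\kappa e(I)}$.
\item[(c)] If $d<\kappa$ has all its digits in $\{0,1\}$, then the coefficient of $Y^{2d}$ in $G_{[c]}$ is $G_{d+\kappa d}\,c^{d+\kappa d}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $a+\kappa a'$ occurs in $G$. By Fact~\ref{fact:rot}(a), so does its rotation $a'+\kappa a$. Both are at most $D$, so $a,a'\le D/\kappa$, which gives the degree bound. A polynomial of degree less than $\kappa$ that maps $K$ into $K$ has coefficients in $K$. This proves (a).

Since $D<2q/r$, all digits of $a$ and $a'$ are $0$ or $1$. As $r\ge3$, there are no carries in the sum $a+a'$. So $a+a'=e(J)$ forces $a'=e(I)$ and $a=e(J\setminus I)$ for some $I\subseteq J$, and $a+a'=2d$ forces $a=a'=d$.
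\end{proof}

\subsection{Choosing the lines}
Given $c_0,\dots,c_{2^w}\in\F_q^*$ and $I\subseteq J\in\cJ$, let
\[
v_{J,I}=\left(c_i^{\,e(J\setminus I)+\kappa e(I)}\right)_{i=0}^{2^w},\qquad H_J=\mathrm{span}_{\F_q}\{v_{J,I}:I\subseteq J\}.
\]

\begin{lemma}\label{lem:choose}
In time polynomial in $q$, one can find $c_0,\dots,c_{2^w}\in\F_q^*$ and elements $\gamma_{J,i}\in K^*$ such that the lines $c_iK$ are distinct and, for every $J\in\cJ$,
\[
H_J=\Big\{v\in\F_q^{2^w+1}:\sum_i\gamma_{J,i}v_i=0\Big\}.
\]
\end{lemma}
\begin{proof}
The map $cK\mapsto c^{\kappa-1}$ is a bijection from the $\kappa+1$ lines through the origin to the $(\kappa+1)$st roots of unity in $\F_q$. We will choose the roots of unity $\theta_i=c_i^{\kappa-1}$. Let $\cP_J$ be the $\F_q$-span of the monomials $X^{e(I)}$ with $I\subseteq J$. It has dimension $2^w$, its elements have degree less than $b^{2w+1}$, and
\[
H_J=\left\{\big(c_i^{e(J)}\,p(\theta_i)\big)_i: p\in\cP_J\right\}.
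\]

Choose $\theta_1,\dots,\theta_{2^w}$ in turn. At each step, for each $J$, pick a nonzero element of $\cP_J$ that vanishes at all the earlier points. Let the next point be a root of none of these polynomials. This excludes at most $2^wb^{2w+1}\le\kappa$ values, so it is possible. At the end, evaluation at $\theta_1,\dots,\theta_{2^w}$ is a bijection from each $\cP_J$ onto $\F_q^{2^w}$. In particular, these points are distinct.

Let $p_{J,i}\in\cP_J$ be equal to $1$ at $\theta_i$ and to $0$ at the other chosen points. Choose $\theta_0$ to be a root of none of the $p_{J,i}$. This excludes at most $4^wb^{2w+1}\le\kappa$ values, including $\theta_1,\dots,\theta_{2^w}$. Every $p\in\cP_J$ satisfies
\[
p(\theta_0)=\sum_{i\ge1}p_{J,i}(\theta_0)\,p(\theta_i).
\]
So $H_J$ is a hyperplane, and its normal vector $\gamma_J$ has no zero entry. Scale $\gamma_J$ so that $\gamma_{J,0}=1$. Raising all coordinates to the power $\kappa$ exchanges $v_{J,I}$ with $v_{J,J\setminus I}$, so it preserves $H_J$ and therefore fixes $\gamma_J$. Thus the entries of $\gamma_J$ lie in $K$.
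\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} from Lemma~\ref{lem:rigid}}
The lines $c_1K,\dots,c_tK$ will carry the unknowns. We call the remaining lines \emph{idle}. There is at least one of these, namely $c_0K$. For an idle index $i$, put $A_{J,i}=0$ and $x_i=0$. For every $i$, let $h_i\in K[Y]$ be the polynomial of degree less than $\kappa$ with
\[
h_i(y)=\Tr_{K/\F_r}\Big(\sum_{J\in\cJ}\frac{A_{J,i}}{\gamma_{J,i}}\,y^{e(J)}\Big)\qquad(y\in K).
\]
By Fact~\ref{fact:rot}(b) applied to $K$, the exponents occurring in $h_i$ are rotations of sparse exponents. So their digits are $0$ or $1$, and $\deg h_i\le(1+\eta)\kappa/r$.

We claim that no nontrivial rotation takes $e(J)$ to $e(J')$, for any $J,J'\in\cJ$. Such a rotation would move the digits by $uj$ places for some $0<j<5w$, with $J+j\equiv J'\pmod{5w}$. Since $0\in J$, we get $j\in J'$, so $j\le2w$. But then $J+j\subseteq\{1,\dots,4w\}$, which contradicts $0\in J'$. It follows that
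\begin{equation}\label{eq:coef}
\text{the coefficient of $Y^{e(J)}$ in $h_i$ is } A_{J,i}/\gamma_{J,i}.
\end{equation}
As $A$ has no zero column, $h_1,\dots,h_t$ are nonconstant.

Let $\cB_0$ be the space of $G\in\cB$ that vanish on all $2^w+1$ lines. By Gaussian elimination, find $T_*\subseteq\F_q$ such that restriction to $T_*$ is a bijection from $\cB_0$ onto $\F_r^{T_*}$. This set is necessarily disjoint from the lines. Let $T_0$ be the union of $T_*$ and the idle lines, and set $h=0$ there. For $1\le i\le t$, let $T_i=c_iK^*$ and $h(c_iy)=h_i(y)$.

At most $2^m$ exponents occur in $\cB$, so $|T_*|\le\dim_{\F_r}\cB\le m2^m$. Thus
\[
|T|\le(2^w+1)\kappa+m2^m\le\eps q
\]
when $w_0$ is large enough. Every step takes time polynomial in $q$, and $q=(2^w)^{10\log_2b}$ is polynomial in $s$ and $t$.

\paragraph{Item 1.}
Suppose that $G$ encodes $x$. For every $i$, the polynomials $G_{[c_i]}$ and $x_ih_i$ agree on $K$ (both vanish at $0$) and have degree less than $\kappa$. So they are equal. By Lemma~\ref{lem:restrict}(b) and \eqref{eq:coef}, the vector
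\[
z_J=\big(x_iA_{J,i}/\gamma_{J,i}\big)_i
\]
lies in $H_J$ for every $J$. By Lemma~\ref{lem:choose}, this says exactly that $Ax=0$.

Conversely, suppose that $Ax=0$. Then $z_J\in H_J$, so $z_J=\sum_{I\subseteq J}a_{J,I}v_{J,I}$ for some $a_{J,I}\in\F_q$. The polynomial
\[
\widetilde G(X)=\sum_{J\in\cJ}\sum_{I\subseteq J}a_{J,I}\,X^{e(J\setminus I)+\kappa e(I)}
\]
has only sparse exponents, and for $y\in K$ it satisfies
\[
\widetilde G(c_iy)=x_i\sum_{J\in\cJ}\frac{A_{J,i}}{\gamma_{J,i}}\,y^{e(J)}\in K.
\]
Choose $\tau\in\F_q$ with $\Tr_{\F_q/K}(\tau)=1$. By Fact~\ref{fact:rot}(b), the function $\Tr_{\F_q/\F_r}(\tau\widetilde G)$ is given by a polynomial $G$ of degree at most $D$, so $G\in\cB$. By transitivity of the trace, $G(c_iy)=x_ih_i(y)$ for all $i$ and all $y\in K$. The elements of $\cB$ with these values on the lines form the coset $G+\cB_0$, and exactly one of them vanishes on $T_*$.

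\paragraph{Item 2.}
Fix $1\le i\le t$ and choose $x^*\in\F_r\setminus\Omega_i$. By the hypothesis and Lemma~\ref{lem:restrict}(a), we may apply Lemma~\ref{lem:rigid} to $h_i$ and $f=G_{[c_i]}-x^*h_i$. So for some $x\in\F_r^*$, either
\[
G_{[c_i]}=(x^*+x)h_i\qquad\text{or}\qquad G_{[c_i]}=x^*h_i+xh_i^2 .
\]
In the second case, let $d=\deg h_i\ge1$. The coefficient of $Y^{2d}$ in $G_{[c_i]}$ is then nonzero, so $G_{d+\kappa d}\ne0$ by Lemma~\ref{lem:restrict}(c). The same lemma now gives $G_{[c_0]}\ne0$. This is impossible, since $G$ vanishes on the idle line $c_0K$ and $\deg G_{[c_0]}<\kappa$.

So $G=x_ih$ on $T_i$, where $x_i=x^*+x$. Evaluating at a point of $T_i$ where $h\neq0$ shows that $x_i\in\Omega_i$. This completes the proof of Theorem~\ref{thm:main}, given Lemma~\ref{lem:rigid}.

\subsection{Proof of Lemma~\ref{lem:rigid}: one multiplier per line}\label{ssec:rigid}
Call a polynomial \emph{small} if its degree is $O(\eta N)$, where the implied constant depends only on $r$. We use this notion a bounded number of times, and we choose $\eta_0$ so that every small polynomial below has degree less than $N/3$.

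First we show that $h'$ is small and nonzero. The polynomial $h^r-h$ is a nonzero multiple of $Y^\kappa-Y$, so $\deg h\ge N$. Write $h=Y^NU+V$ with $\deg V<N$, so that $U$ is small and nonzero. Modulo $Y^\kappa-Y$, we have $h\equiv h^r\equiv YU^r+V^r$. Both $h$ and $YU^r+V^r$ have degree less than $\kappa$, so they are equal. Hence $h'=U^r$.

Next, $h$ takes each of its $r$ possible values at most $(1+\eta)N$ times. So its number of zeros in $K$ lies between $N-(r-1)\eta N$ and $N+\eta N$. Factor $Y^\kappa-Y=\Pi_0\Pi_1$, where the roots of $\Pi_0$ are these zeros. Since $f$ also vanishes there, we may write
\[
h=\Pi_0\lambda,\qquad f=\Pi_0g,
\]
where $\lambda$ is small and $\deg g\le N+O(\eta N)$. At each root of $\Pi_1$, both $h$ and $f/h=g/\lambda$ take values in $\F_r^*$. Therefore
\[
h^{r-1}-1=\Pi_1\nu,\qquad g^{r-1}-\lambda^{r-1}=\Pi_1\mu
\]
for some polynomials $\nu\ne0$ and $\mu$. Both are small, because $\deg\Pi_1\ge(r-1)N-\eta N$. Eliminating $\Pi_1$ gives
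\begin{equation}\label{eq:thue}
\nu g^{r-1}-\mu h^{r-1}=\xi,\qquad\text{where }\xi=\nu\lambda^{r-1}-\mu\text{ is small.}
\end{equation}

If $\mu=0$, then $g^{r-1}=\lambda^{r-1}$, so $g=x\lambda$ with $x\in\F_r^*$, and $f=xh$. If $\xi=0$, then $\mu=\nu\lambda^{r-1}$, and \eqref{eq:thue} gives $g^{r-1}=(\lambda h)^{r-1}$. In that case $f=xh^2$ with $x\in\F_r^*$.

Suppose then that $\mu$ and $\xi$ are both nonzero. We will reach a contradiction. Since $\mu\ne0$ and $\lambda^{r-1}$ is small, we have $(r-1)\deg g\ge\deg\Pi_1$, so $\deg g\ge N-\eta N$. Apply the linear operator $y\mapsto\xi y'-\xi'y$, which kills $\xi$, to \eqref{eq:thue}. Using $r-1=-1$ in $K$, we get
\[
g^{r-2}\big((\xi\nu'-\xi'\nu)g-\xi\nu g'\big)=h^{r-2}(a_1h+a_0),
\]
where $a_1=\xi\mu'-\xi'\mu$ and $a_0=-\xi\mu h'$. Both $a_1$ and $a_0$ are small, and $a_0\ne0$. In particular, $a_1h+a_0\ne0$.

Let $\delta=\gcd(g,h)$. By \eqref{eq:thue} it divides $\xi$, so it is small. Since $r\ge3$ and $g/\delta$ is coprime to $h/\delta$, the last display shows that
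\[
a_1h+a_0=\pi\cdot g/\delta
\]
for some nonzero polynomial $\pi$. Now $\deg(g/\delta)\ge N-O(\eta N)$, so $a_1\ne0$ and $\pi$ is small. Multiplying \eqref{eq:thue} by $\pi^{r-1}$ yields
\[
\nu\delta^{r-1}(a_1h+a_0)^{r-1}-\mu\pi^{r-1}h^{r-1}-\xi\pi^{r-1}=0 .
\]
Expand the left side in powers of $h$. Each coefficient is small, so it has degree less than $\deg h$. Hence each coefficient is zero. But $r-1\ge2$, so the coefficient of $h^1$ is $-\nu\delta^{r-1}a_1a_0^{r-2}$, which is nonzero. This contradiction proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:gap}: testing for squares}\label{sec:squares}
In this section $r\ge5$ is odd, and $\Sq=\{x^2:x\in\F_r\}$. This set has $(r+1)/2$ elements, and they are exactly the roots of $Y^{(r+1)/2}-Y$.

\begin{lemma}\label{lem:square}
Let $q=r^m$, let $D\le q/(r-1)$ be an integer, and let $F\in\F_q[X]$ have degree at most $2D$. Suppose that $F(\alpha)\notin\Sq$ for fewer than $q/2-2D$ elements $\alpha\in\F_q$. Then $F=G^2$ for some $G\in\cB(q,D)$.
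\end{lemma}

\subsection{Proof of Theorem~\ref{thm:gap} from Lemma~\ref{lem:square}}
Choose $\eps\in(0,1/r)$ so small that
\[
\frac1r+\eps\le\frac1{r-1}\qquad\text{and}\qquad\frac2r+3\eps\le(1-\eps)R .
\]
Apply the second part of Proposition~\ref{prop:sat} to $\varphi$, and then apply Theorem~\ref{thm:main}. We have $D\le q/(r-1)$ and $|T|\le D$, and
\begin{equation}\label{eq:rate}
2D+1\le(1-\eps)Rq .
\end{equation}

Call $F\in\F_q[X]$ \emph{good} if $F=G^2$ for some $G\in\cB(q,D)$, and $F=h^2$ on $T$. By Theorem~\ref{thm:main} with $\Omega_i=\{1,-1\}$, the good polynomials are exactly the squares of the encodings of vectors $x\in\{1,-1\}^t$ with $Ax=0$. Two encodings have the same square if and only if their vectors agree up to a global sign. So the good polynomials are in bijection with the satisfying assignments of $\varphi$.

Let $Z=\prod_{\alpha\in T}(X-\alpha)$, and let $W$ be the polynomial of degree less than $|T|$ that equals $h^2$ on $T$. Our instance is
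\[
P=\F_q\setminus T,\qquad k=2D+1-|T|,\qquad S_\alpha=\left\{\frac{y-W(\alpha)}{Z(\alpha)}:y\in\Sq\right\}.
\]
Each list has size $(r+1)/2=\ell$. Since $n\ge(1-\eps)q$, we have $q\le2n$, and \eqref{eq:rate} gives $k\le2D+1\le Rn$.

The map $f\mapsto F=W+Zf$ is a bijection from the polynomials of degree less than $k$ to the polynomials of degree at most $2D$ that equal $h^2$ on $T$. Such an $F$ takes values in $\Sq$ on all of $T$. For $\alpha\in P$, we have $F(\alpha)\in\Sq$ if and only if $f(\alpha)\in S_\alpha$.

So if $F$ is good, then $f$ is a solution. Conversely, suppose that $\agr(f)\ge(\frac12+R)n$. Then the number of $\alpha\in\F_q$ with $F(\alpha)\notin\Sq$ is at most
\[
n/2-Rn<q/2-2D,
\]
and Lemma~\ref{lem:square} shows that $F$ is good. This proves Theorem~\ref{thm:gap}. \qed

\begin{proof}[Proof of Corollary~\ref{cor:punct}]
Use the same $q$, $D$, $T$ and $h$. Given $P$, define $Z$, $W$ and $k$ as above, with $T\setminus P$ in place of $T$. On $P\setminus T$, define the lists by the same formula. For $\alpha\in P\cap T$, let $S_\alpha$ consist of the single element $(h(\alpha)^2-W(\alpha))/Z(\alpha)$. The solutions correspond to the polynomials $F$ of degree at most $2D$ that equal $h^2$ on $T$ and take values in $\Sq$ on $P$. By \eqref{eq:rate}, we have $k\le Rq$ and $q-|P|<q/2-2D$. So by Lemma~\ref{lem:square}, these are exactly the good polynomials.
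\end{proof}

\subsection{Proof of Lemma~\ref{lem:square}: a differential equation}
We may assume that $F\ne0$. We first show that there are no exceptional points at all, and then we extract a square root.

Let $E$ be the number of $\alpha\in\F_q$ with $F(\alpha)\notin\Sq$, and let $\Lambda$ be the monic polynomial of degree $E$ with these roots. Put $H=F^{(r+1)/2}$. The polynomial $\Lambda\cdot(H-F)$ vanishes on $\F_q$, so
\begin{equation}\label{eq:key}
H=F+(X^q-X)\,\nu,\qquad\text{where }\nu=\mu/\Lambda,
\end{equation}
for some polynomial $\mu$ with $\deg\mu\le E+(r+1)D-q\le E+2D$.

Consider the operator $\cL(y)=2Fy'-F'y$. Since $r+1=1$ in $\F_q$, we have $\cL(H)=0$. Also $\cL(F)=FF'$ and $(X^q-X)'=-1$. Applying $\cL$ to \eqref{eq:key} therefore gives
\[
0=FF'-2F\nu+(X^q-X)\,\cL(\nu).
\]
After multiplying by $\Lambda^2$, this becomes
\[
(X^q-X)\cdot\Lambda^2\cL(\nu)=F\Lambda\,(2\mu-F'\Lambda).
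\]
Here $\Lambda^2\cL(\nu)$ is a polynomial, while the right side has degree at most $4D+2E<q$. So both sides are zero. That is,
\[
\nu=F'/2\qquad\text{and}\qquad 2FF''=(F')^2 .
\]
In particular $\nu$ is a polynomial, and \eqref{eq:key} shows that $H-F$ vanishes on $\F_q$. Thus every value of $F$ lies in $\Sq$.

Now $F$ is $\F_r$-valued, and $\deg F\le2q/(r-1)<3q/r$. By Fact~\ref{fact:rot}(a), we can write
\[
F(X)=\Phi\big(X,X^r,\dots,X^{r^{m-1}}\big),
\]
where $\Phi\in\F_q[Y_0,\dots,Y_{m-1}]$ has degree at most two in each variable. Moreover, $\Phi$ is unchanged if we shift its variables cyclically and raise its coefficients to the power $r$.

For each $i$, write $\Phi=A_iY_i^2+B_iY_i+C_i$, where $A_i$, $B_i$ and $C_i$ do not involve $Y_i$. Since $X^r,\dots,X^{r^{m-1}}$ have derivative zero, the identity $2FF''=(F')^2$ says that $B_0^2-4A_0C_0$ becomes zero under the substitution $Y_j=X^{r^j}$. This polynomial has degree at most $4<r$ in each variable, so the substitution keeps its monomials distinct. Hence $B_0^2=4A_0C_0$. By the cyclic symmetry, $B_i^2=4A_iC_i$ for every $i$.

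Consider an irreducible factor of $\Phi$, and let $Y_i$ be a variable that occurs in it. Then $A_i\ne0$, since otherwise $B_i=0$ too and $\Phi$ would not involve $Y_i$. So
\[
\Phi=A_i\big(Y_i+B_i/(2A_i)\big)^2
\]
over the field of rational functions in the other variables. By Gauss's lemma, our factor has multiplicity exactly two in $\Phi$. As this holds for every irreducible factor, $F=cG^2$ for some $c\in\F_q^*$ and $G\in\F_q[X]$.

Finally, $F$ is nonzero of degree less than $q$, so it takes some nonzero value, and that value is a square. So $c$ is a square in $\F_q$, and we may absorb it into $G$. Then $\deg G\le D$, and $G(\alpha)^2\in\Sq$ forces $G(\alpha)\in\F_r$ for every $\alpha\in\F_q$. Thus $G\in\cB(q,D)$. \qed

\section{Conclusion and future work}\label{sec:concl}
For prime powers $\ell\ge3$, we have shown that the Johnson bound separates the easy rates from the NP-complete rates for $\ell$-list recovery of RS codes over extensions of $\F_\ell$. When $\ell\ge3$ and $2\ell-1$ is a prime power, approximation within a constant factor is NP-hard at nearly the same rate.

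The main open case is $\ell=1$. Our reductions store witnesses in a family of $2^{n^{\Omega(1)}}$ solutions of one fixed instance. We know of no family of that size for list decoding of RS codes at a constant gap from capacity.

A second question is whether the constant $\frac12$ in Theorem~\ref{thm:gap} can be replaced by an arbitrarily small one. This would need a different test. The norm $X^{(q-1)/(r-1)}$ takes square values at about half of the points and nonsquare values at the rest, so the fraction $\frac12$ in Lemma~\ref{lem:square} cannot be improved.

Finally, Corollary~\ref{cor:punct} stops at puncturings that keep about half of the field. The random puncturings of~\cite{RW14} are much sparser, and it would be very interesting to know whether list recovery in small characteristic is still hard for them.

\appendix
\section{Proof of Proposition~\ref{prop:sat}}\label{app:sat}
Let $\omega=1$ if $r$ is odd, and let $\omega\in\F_r\setminus\F_2$ if $r$ is even. In both cases, $1+\omega\notin\{0,1,\omega\}$.

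We use one unknown $x_*$ with allowed set $\{1\}$. We also use the following unknowns with allowed set $\{0,1\}$: an unknown $x_v$ for each variable $v$ of $\varphi$, and an unknown $x_{C,a}$ for each clause $C$ and each assignment $a$ to the variables of $C$ that satisfies $C$. For each clause $C$, we impose three kinds of equations.
\begin{enumerate}
\item For each pair $a\ne a'$, a new unknown with allowed set $\{0,1,\omega\}$ must equal $x_{C,a}+\omega x_{C,a'}$. This can be satisfied, in exactly one way, if and only if $x_{C,a}$ and $x_{C,a'}$ are not both $1$.
\item We require $\sum_ax_{C,a}=x_*$. Together with the previous equations, this says that exactly one $x_{C,a}$ is $1$.
\item For each variable $v$ of $C$, we require $x_v=\sum_{a:\,a(v)=1}x_{C,a}$. This says that the selected assignment $a$ agrees with the $x_v$.
\end{enumerate}
The solutions of this homogeneous system within the allowed sets are in bijection with the satisfying assignments of $\varphi$.

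If $r$ is odd, then every unknown other than $x_*$ has allowed set $\{0,1\}$. To obtain the second form, substitute $x_i=(y_*+y_i)/2$ for every unknown, so that in particular $x_*=y_*$, and let each $y_i$ range over $\{1,-1\}$. The solutions with $y_*=1$ correspond to the old solutions, and those with $y_*=-1$ are their negatives.

Finally, in either form, add a copy of each unknown with the same allowed set, and require it to equal the original. This removes any zero column and does not change the number of solutions. \qed

\end{document}
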